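\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\one{\mathbf{1}}
\def\Uad{U_{\rm ad}}

\begin{document}
\title{\bf Divergence of DC Algorithms and Hidden Convexity in $L^{1-2}$ Elliptic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} This paper studies the difference-of-convex algorithm (DCA) for linear elliptic control problems with pointwise bounds and the $L^{1-2}$ regularizer. Although the finite element versions of these problems are semialgebraic, we prove that DCA can diverge in function space. For every Lipschitz domain and elliptic operator, there is an open set of desired states for which some DCA sequence is relatively compact but does not converge, even weakly. On the square, every finite-dimensional continuum occurs as the cluster set of such a sequence. We also find a sharp threshold for convergence rates near the optimal control. Above it, the inexact adaptive DCA converges linearly. Below it, exact DCA can be arbitrarily slow and no Kurdyka-\L ojasiewicz inequality holds. The problem itself has a hidden convexity: every local minimizer is global and solves an ordinary $L^1$ control problem with smaller parameters.\\[0.03in]
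{\bf Keywords.} difference-of-convex algorithm, nonconvergence, Polyak-\L ojasiewicz property, PDE-constrained optimization, sparse controls, hidden convexity\\
{\bf Mathematics Subject Classification (2020).} 49J20, 49K20, 49M41, 65K10, 90C26}
\end{quote}

\section{Introduction}\label{sec:intro}

The {\em difference-of-convex algorithm} (DCA) of Pham Dinh and Le Thi \cite{DCA97} minimizes a difference $g-h$ of convex functions by repeatedly linearizing $h$. Descent methods need not converge for general smooth objectives \cite{AMA}. For semialgebraic or subanalytic data in finite dimensions, however, the \L ojasiewicz inequality forces bounded DCA sequences to converge under mild smoothness and strong convexity assumptions \cite{ABS,LHP}.

Khanh, Khoa, Mordukhovich, Tran, and Vo \cite{KKMTV} set out to build a convergence theory that does not depend on discretization. They introduced an {\em inexact adaptive DCA} (I-ADCA) in Hilbert spaces, showed that its strong cluster points are critical, and derived rates from compactness of the iterates and a {\em Polyak-\L ojasiewicz property}. Their main application is the problem
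\begin{equation}\label{P}
\begin{split}
\text{minimize}\quad&\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\big(\|u\|_{L^1(\Omega)}-\|u\|_{L^2(\Omega)}\big)\\
\text{subject to}\quad&Ay=\phi+u,\quad y\in H^1_0(\Omega),\quad |u|\le M\ \text{ a.e. in }\Omega,
\end{split}
\end{equation}
written here with symmetric bounds and zero desired control, as in their experiments. The {\em $L^{1-2}$ regularizer} imitates the $\ell^1-\ell^2$ penalty of compressed sensing \cite{YLHX} and is meant to give sparser controls than Stadler's $L^1$ model \cite{Stadler}. The hypotheses of the abstract rate theorem are not verified for \eqref{P} in \cite{KKMTV}. This leaves three questions. Does DCA converge on \eqref{P}, at least when its iterates are relatively compact? Is there a rate? Does the new regularizer produce any new optimal controls? We answer them as follows.

\begin{itemize}
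\item {\em DCA can diverge, and this is stable under perturbations of the desired state} (Theorem~\ref{main}, the main result). For all $\Omega$, $A$, $\phi$ and all parameters with $\beta<\alpha M|\Omega|^{1/2}$, there is an open set of desired states for which a relatively compact DCA sequence accumulates on a whole arc. For the Laplacian on the square, the cluster set can be homeomorphic to any compact connected subset of a Euclidean space.

\item {\em Rates obey a sharp threshold} (Theorem~\ref{rates}). If the optimal control satisfies $\alpha\|\bar u\|_{L^2}>\beta$, then I-ADCA converges to it locally at an explicit linear rate, without any compactness or \L ojasiewicz assumption. In {\em every} instance with $\alpha\|\bar u\|_{L^2}<\beta$, exact DCA can converge to $\bar u$ arbitrarily slowly, and the Polyak-\L ojasiewicz property fails.

\item {\em The regularizer produces no new optimal controls} (Theorem~\ref{hidden}). A local minimizer of \eqref{P} is its unique global minimizer and solves Stadler's problem with smaller parameters. In an explicit range of parameters, \eqref{P} has no local minimizer at all.
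\end{itemize}

The closest earlier work is that of Park and Pego \cite{PP}. They found nonconvergent solutions, with one-dimensional limit sets, of the gradient flow $u_t=-F(u)+\int F(u)$ for piecewise linear and cubic $F$. We take from them the idea that ever smaller sets, leaving an unstable phase one after another, can drive a drift along a family of equilibria. The coupling in their equation is a spatial constant, so the flow preserves the order of values. This structure is absent here. We instead prescribe the switching times and obtain the whole orbit from a fixed point theorem, which also allows us to steer it. For semilinear heat equations, Pol\'a\v cik and Simondon \cite{PS} used a multiple eigenvalue to obtain nonconvergence with a specially built $C^\infty$ nonlinearity. In \eqref{P} the nonlinearity is fixed, and we create the multiple eigenvalue by choosing the set on which the control is free.

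For nonconvex integral control costs, the maximum principle was studied in \cite{IK}, and nonexistence of solutions and cluster points of proximal gradient methods in \cite{NW,W19}. The term $-\|u\|_{L^2}$ is not of that type. Quadratic forms of compact operators are known to violate the \L ojasiewicz inequality \cite[Section~10.1]{HJ}. The failure below has a different source, namely the kinks and bounds of the control cost.

Section~\ref{sec:prelim} fixes the notation and the classical facts that we use. Section~\ref{sec:hidden} describes the minimizers of \eqref{P}. In Section~\ref{sec:switch}, we construct DCA sequences with prescribed switching times. This construction gives the threshold for rates in Section~\ref{sec:rates} and the divergence theorem in Section~\ref{sec:div}. Section~\ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\alpha,\beta,M>0$, and $y_d,\phi\in U:=L^2(\Omega)$. The norm and inner product of $U$ are $\|\cdot\|$ and $\la\cdot,\cdot\ra$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $L^1$ and $L^\infty$ norms. Functions on subsets of $\Omega$ are extended by zero, and $C$ denotes constants that may change between lines. As in \cite{KKMTV},
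$$
Ay=-\sum_{i,j=1}^n(a_{ij}y_{x_i})_{x_j}+a_0y,
$$
where $(a_{ij})$ is symmetric, Lipschitz, and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$. The Dirichlet solution operator $S:=A^{-1}$ is compact, self-adjoint, positive, and injective on $U$. Its range contains $C_c^\infty(\Omega)$ and is invariant under multiplication by such functions. Put
$$
K:=S^2,\qquad K_E:=\one_EK\one_E\ \text{ for }E\subset\Omega,\qquad\rho:=\beta/\alpha.
$$
We need three classical facts.

\begin{enumerate}
\item[{\bf(F1)}] For some $\nu\in(0,1)$, the operator $S$ is bounded from $U$ to $C^{0,\nu}(\overline\Omega)$, and $Su=0$ on $\partial\Omega$; see \cite[Theorems~8.16 and 8.29]{GT}.
\item[{\bf(F2)}] By unique continuation, no eigenfunction of $A$ has compact support in $\Omega$; see \cite[Section~17.2]{Hor}.
\item[{\bf(F3)}] (Lyapunov's theorem \cite[Chapter~IX]{DU}.) If $Q\subset\Omega$ and $\vartheta:Q\to[0,1]$ are measurable and $F\in L^1(Q;\R^m)$, then $\int_DF=\int_Q\vartheta F$ for some measurable $D\subset Q$.
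\end{enumerate}

By (F1), $Su(x)=\la G_x,u\ra$ with a H\"older continuous map $x\mapsto G_x\in U$. Hence $K$ has the H\"older continuous kernel $\mathcal G(x,x'):=\la G_x,G_{x'}\ra$ and is bounded from $L^1(\Omega)$ to $C^{0,\nu}(\overline\Omega)$. The vectors $G_x$, $x\in\Omega$, are linearly independent because the range of $S$ contains $C_c^\infty(\Omega)$.

Let $\Uad:=\{u\in U\mid|u|\le M\}$, and let $\psi(t):=\beta|t|$ for $|t|\le M$ and $\psi(t):=\infty$ otherwise. Problem \eqref{P} is the minimization of $f:=g-h$, where
$$
g(u):=\frac12\|S(\phi+u)-y_d\|^2+\frac\alpha2\|u\|^2+\int_\Omega\psi(u)\,dx,\qquad h(u):=\beta\|u\|.
$$
The negative gradient of the tracking term is the {\em switching function}
$$
q(u):=\zeta-Ku,\qquad\zeta:=S(y_d-S\phi).
$$
A control $u\ne0$ is {\em critical} if $\nabla h(u)\in\partial g(u)$. A {\em DCA sequence} is a sequence in $\Uad\setminus\{0\}$ in which $u^{k+1}$ is the unique minimizer of $g-\la\nabla h(u^k),\cdot\ra$. Equivalently,
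\begin{equation}\label{dca}
q(u^{k+1})+\lambda_ku^k-\alpha u^{k+1}\in\partial\psi(u^{k+1})\ \text{ a.e. in }\Omega,\qquad\lambda_k:=\beta/\|u^k\|.
\end{equation}
Note that $\beta\in\partial\psi(t)$ for all $t\in[0,M]$. Strong convexity of $g$ gives
\begin{equation}\label{descent}
f(u^k)-f(u^{k+1})\ge\frac\alpha2\|u^{k+1}-u^k\|^2.
\end{equation}

A {\em run of I-ADCA} \cite[Algorithm~2]{KKMTV} starts in $\Uad$ and satisfies
\begin{equation}\label{iadca}
\begin{gathered}
f(w^k)\le f(u^k),\qquad v^k\in\partial_{\e_k}h(w^k),\qquad\e_k\le\frac\alpha{32}\|u^{k+1}-w^k\|^2,\\
g(u^{k+1})-\la v^k,u^{k+1}\ra\le\inf_{u\in U}\big[g(u)-\la v^k,u\ra\big]+\e_k,
\end{gathered}
\end{equation}
where $\partial_\e$ is the $\e$-subdifferential. By \cite[Lemma~3.4(i)]{KKMTV}, these relations imply
\begin{equation}\label{idescent}
f(u^k)-f(u^{k+1})\ge\frac\alpha8\|u^{k+1}-w^k\|^2.
\end{equation}
A DCA sequence that is not eventually constant is such a run, with $w^k=u^k$. Thus our negative results also apply to I-ADCA.

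Finally, $f$ has the {\em Kurdyka-\L ojasiewicz} (KL) {\em property} at $\bar u\neq0$ if there is a continuous concave function $\varphi:[0,\e)\to[0,\infty)$, of class $C^1$ on $(0,\e)$, such that
\begin{equation}\label{kl}
\varphi'\big(f(u)-f(\bar u)\big)\,\|v\|\ge1\quad\text{for all }v\in\partial g(u)-\nabla h(u)
\end{equation}
whenever $u$ is near $\bar u$ and $0<f(u)-f(\bar u)<\e$. The set in \eqref{kl} is the limiting subdifferential of $f$ at $u$. The Polyak-\L ojasiewicz inequality of \cite[Definition~4.1]{KKMTV} is the case $\varphi(t)=Ct^{1-\theta}$.

\section{Hidden Convexity of the $L^{1-2}$ Control Problem}\label{sec:hidden}

For $a,b\ge0$, let $u_{a,b}$ be the solution to the convex $L^1$ control problem
$$
\min_{u\in\Uad}\ \frac12\|S(\phi+u)-y_d\|^2+\frac a2\|u\|^2+b\|u\|_1.
$$
It is unique since $S$ is injective. A control $u$ equals $u_{a,b}$ if and only if $u(x)$ minimizes $\frac a2t^2+b|t|-q(u)(x)t$ over $[-M,M]$ for a.e.\ $x$. Put $u_*:=u_{0,\beta}$, and note that $\|u_*\|^2\le M\|u_*\|_1$.

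\begin{Theorem}\label{hidden} The following assertions hold.

{\bf(i)} Any $L^2$-local minimizer $\bar u$ of \eqref{P} is nonzero and is the unique global minimizer.

{\bf(ii)} For such $\bar u$, let $\tau:=\alpha-\beta/\|\bar u\|$. If $\tau\ge0$, then $\bar u=u_{\tau,\beta}$. If $\tau<0$, then $\bar u\in\{0,\pm M\}$ a.e., and $\bar u=u_{0,b}$ with $b:=\max\{0,\beta+\tau M/2\}$. The numbers $\tau$, $\|\bar u\|-\rho$, and $\|u_*\|-\rho$ have the same sign.

{\bf(iii)} A minimizer exists if $\|u_*\|\ge\rho$. No local minimizer exists if $\|u_*\|^2<\rho^2\le M\|u_*\|_1$.
\end{Theorem}
\begin{proof}
Given $\bar u\in\Uad\setminus\{0\}$, set $\lambda:=\beta/\|\bar u\|$, $\tau:=\alpha-\lambda$, and $H(x,t):=\frac\tau2t^2+\beta|t|-q(\bar u)(x)t$. Expanding the squares shows that, for all $u\in\Uad$,
\begin{equation}\label{identity}
f(u)-f(\bar u)=\frac12\|S(u-\bar u)\|^2+\frac\lambda2\big(\|u\|-\|\bar u\|\big)^2+\int_\Omega\big[H(x,u)-H(x,\bar u)\big]dx.
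\end{equation}
Hence $\bar u$ is the unique global minimizer as soon as
\begin{equation}\label{pmp}
\bar u(x)\ \text{ minimizes }H(x,\cdot)\text{ over }[-M,M]\ \text{ for a.e. }x.
\end{equation}

Let $\bar u$ be a local minimizer. It is nonzero because $f(M\one_D)-f(0)\le C|D|-\beta M|D|^{1/2}<0$ for small $|D|>0$. If \eqref{pmp} fails, there are $c>0$ and a rational $t\in[-M,M]$ with $H(x,t)\le H(x,\bar u(x))-c$ on a set of positive measure. Replace $\bar u$ by $t$ on a small part $D$ of this set. The first two terms in \eqref{identity} are $O(|D|^2)$, while the last is at most $-c|D|$. This contradiction proves \eqref{pmp} and (i).

To verify (ii), recall that comparing optimal values shows $\|u_{a,\beta}\|$ to be nonincreasing in $a$ and $\|u_{0,b}\|_1$ to be nonincreasing in $b$. If $\tau\ge0$, then \eqref{pmp} says that $\bar u=u_{\tau,\beta}$. Thus $\|u_*\|\ge\|\bar u\|>\rho$ for $\tau>0$, and $\|u_*\|=\|\bar u\|=\rho$ for $\tau=0$. If $\tau<0$, then $H(x,\cdot)$ is strictly concave on $[-M,0]$ and on $[0,M]$, so $\bar u\in\{0,\pm M\}$. On these three values we have $H(x,t)=(\beta+\tau M/2)|t|-q(\bar u)(x)t$. If $\beta+\tau M/2\ge0$, it follows that $\bar u=u_{0,b}$. Otherwise $|\bar u|=M$ and $q(\bar u)\bar u\ge0$, so $\bar u=u_{0,0}$. In both cases,
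\begin{equation}\label{below}
\rho^2>\|\bar u\|^2=M\|u_{0,b}\|_1\ge M\|u_*\|_1\ge\|u_*\|^2.
\end{equation}
This proves (ii) and the nonexistence statement in (iii).

The map $a\mapsto u_{a,\beta}$ is strongly continuous for $a>0$ by strong convexity. It is also continuous at $a=0$, since $u_{a,\beta}\rightharpoonup u_*$ and $\|u_{a,\beta}\|\le\|u_*\|$. If $\|u_*\|\ge\rho$, the equation $(\alpha-\tau)\|u_{\tau,\beta}\|=\beta$ therefore has a root $\tau\in[0,\alpha)$. The control $u_{\tau,\beta}$ then satisfies \eqref{pmp}.
\end{proof}

\begin{Remark}\rm
The control $u_*$ does not depend on $\alpha$. Hence \eqref{P} is unsolvable for a whole interval of values of $\alpha$ unless $u_*\in\{0,\pm M\}$ a.e. Any admissible $u\ge0$ with compact support occurs as $u_*$: take $y_d:=S(\phi+u)+\beta A\chi$, where $\chi\in C_c^\infty(\Omega;[0,1])$ equals $1$ on the support of $u$.
\end{Remark}

\section{DCA Sequences with Prescribed Switching Times}\label{sec:switch}

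Suppose that $\mu:=\beta/\|u\|-\alpha$ is positive. With $q$ and $\lambda_k$ frozen, the scalar recursion \eqref{dca} has the equilibrium
$$
\Theta(u):=\big(\beta-q(u)\big)/\mu
$$
wherever this value lies in $(0,M)$. The equilibrium repels forward in time and attracts backward in time. We use this to keep a small set of points near $\Theta$ until times of our choice.

\begin{Definition}\label{pinned}
Let $\mu>0$ and $\lambda:=\alpha+\mu$, let $E\subset\Omega$ be open, and let $P$ be the orthogonal projection of $U$ onto $W:=\ker(K_E-\mu I)$. Consider
$$
\mathcal C:=\{u_c+w\mid w\in W,\ \|w\|=r\}\quad\text{with }Pu_c=0,
$$
where either $W\ne\{0\}$ and $r>0$, or $E=\varnothing$ and $r=0$. We call $\mathcal C$ a {\sc pinned sphere} with {\sc bistable set} $Z\subset\Omega\setminus E$ if there are $\delta>0$ and $\bar t\in\{0,M\}$ such that every $u\in\mathcal C$ has norm $\beta/\lambda$ and satisfies:

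{\bf(P1)} $u=\Theta(u)$ on $E$.

{\bf(P2)} $q(u)+\mu u+[-\delta,\delta]\subset\partial\psi(u)$ a.e.\ on $\Omega\setminus E$.

{\bf(P3)} $u=\bar t$ on $Z$, and $\delta\le\Theta(u)\le M-\delta$ on $E\cup Z$.
\end{Definition}

All points of a pinned sphere are critical. In the next lemma and its proof, every object related to $E$ or $W$ is omitted when $E=\varnothing$.

\begin{Lemma}\label{switch}
Let $\mathcal C$ be a pinned sphere, and fix a unit vector $e\in W$. There is $C>0$ such that the following holds for all small $\eta>0$. Let $\Lambda\subset Z$ and $T:\Lambda\to\N$ be measurable with $|\Lambda|\le\eta^2$, and put $\Lambda_k:=\{x\in\Lambda\mid T(x)>k\}$. Then there is a DCA sequence
\begin{equation}\label{ansatz}
u^k=u_c+r_ke_k+z^k+p^k,
\end{equation}
with unit vectors $e_k\in W$, $e_0=e$, and $z^k\in L^2(E)\cap W^\perp$, that has these properties.

{\bf(i)} The quantity $|\lambda_k-\lambda|+|r_k-r|+\|z^k\|$ is at most $C\eta$ and tends to zero.

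{\bf(ii)} We have $p^k=0$ outside $\Lambda_k$. On $\Lambda_k$ we have $|p^k|\ge1/C$ and
\begin{equation}\label{back}
u^k=\frac\alpha{\lambda_k}\,u^{k+1}+\Big(1-\frac\alpha{\lambda_k}\Big)\frac{\beta-q(u^{k+1})}{\lambda_k-\alpha}.
\end{equation}

{\bf(iii)} The components in $W$ satisfy
\begin{equation}\label{Weq}
\lambda r_{k+1}e_{k+1}=\lambda_kr_ke_k-PKp^{k+1}.
\end{equation}
\end{Lemma}
\begin{proof}
{\bf Step~1:} {\em Hyperbolicity normal to the sphere.} Put $\bar u:=u_c+re$ and $\bar u_E:=\one_E\bar u$. Define
$$
\mathcal H:=\big(L^2(E)\cap W^\perp\big)\oplus\R e,\qquad X:=\mathcal H\cap C^{0,\nu}(\overline E),
$$
where $X$ carries the H\"older norm. By (F1) and (P1), both $e$ and $\bar u_E$ belong to $X$. The operator $K_E$ is compact on $\mathcal H$ and on $X$, so $\alpha I+K_E$ is invertible on both. Let
$$
\Pi\xi:=\xi-\frac{\la\bar u,\xi\ra}{\|\bar u\|^2}\,\bar u_E,\qquad L:=\lambda(\alpha I+K_E)^{-1}\Pi.
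$$
In either space $L-(\lambda/\alpha)I$ is compact. Hence every spectral point of $L$ other than $\lambda/\alpha>1$ is an eigenvalue. The eigenvalues are real and nonnegative, because $\Pi\ge0$ and $\alpha I+K_E>0$ are self-adjoint. If $L\xi=\xi$, then
$$
(K_E-\mu I)\xi=-\lambda\|\bar u\|^{-2}\la\bar u,\xi\ra\,\bar u_E.
$$
Pairing with $e$ and using $\la\bar u,e\ra=r>0$ gives $\la\bar u,\xi\ra=0$. Then $\xi\in W\cap\mathcal H=\R e$, and so $\xi=0$. Thus the spectrum of $L$ misses the unit circle.

On that circle, expand $(zI-L)^{-1}=\sum_{i\in\mathbb Z}\Gamma_iz^{-i}$. The norms of the operators $\Gamma_i$ are summable in both $\mathcal H$ and $X$. Moreover, $\Gamma_{i+1}-L\Gamma_i$ equals $I$ for $i=0$ and vanishes otherwise. For any bounded sequence $\{R_l\}$, therefore,
\begin{equation}\label{green}
\widetilde\xi^k:=\sum_{l\ge0}\Gamma_{k-l}R_l\quad\text{satisfies}\quad\widetilde\xi^{k+1}=L\widetilde\xi^k+R_k.
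\end{equation}

{\bf Step~2:} {\em A map on sequences.} Let $\mathcal X$ be the closed ball of radius $\eta$ in $X$, and put $C_0:=(2/\mu)\sup_{u\in\Uad}\|q(u)\|_{C^{0,\nu}}$. Let $\mathcal P$ consist of all $p\in L^2(\Lambda)$ such that $0\le\bar t+p\le M$ and the $\nu$-H\"older seminorm of $p$ on each level set of $T$ is at most $C_0$. Both sets are convex. They are compact in $L^2$ by the Arzel\`a-Ascoli theorem, a diagonal argument, and dominated convergence. Give $(\mathcal X\times\mathcal P)^{\N\cup\{0\}}$ the product of the $L^2$ topologies.

Take an element $\{(\xi^k,p^k)\}$ of this product. Define $r_k$, $z^k$, and $\lambda_k$ by
$$
\xi^k=(r_k-r)e+z^k,\quad z^k\perp W,\qquad\lambda_k:=\beta/\|\bar u+\xi^k+p^k\|.
$$
Starting from $e_0:=e$, define unit vectors $e_{k+1}$ and numbers $s_k$ by
\begin{equation}\label{polar}
\lambda_kr_ke_k-PKp^{k+1}=(\lambda_kr_k+s_k)e_{k+1},\qquad\lambda_kr_k+s_k>0.
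\end{equation}
This is possible for small $\eta$, and $|s_k|\le C\|p^{k+1}\|_1\le C\eta^2$. Define $u^k$ by \eqref{ansatz}. Since $u_c+z^k+p^k\perp W$, we have $\lambda_k=\beta/\|u^k\|$. Comparison with the point $\hat u^k:=u_c+re_k\in\mathcal C$ gives
\begin{equation}\label{close}
|\lambda_k-\lambda|+\|u^k-\hat u^k\|_{L^\infty(E)}+\|q(u^k)-q(\hat u^k)\|_\infty\le C\eta.
\end{equation}
In particular $u^k\in\Uad$, and $0<u^k<M$ on $E$.

Next define $R_k\in X$ by
\begin{equation}\label{rem}
(\alpha I+K_E)(L\xi^k+R_k)=\lambda_k(\bar u_E+\xi^k)-\lambda\bar u_E+s_ke-(\one_E-P)Kp^{k+1}.
\end{equation}
Since $\lambda_k=\lambda-\lambda\|\bar u\|^{-2}\la\bar u,\xi^k\ra+O(\|\xi^k\|^2+\|p^k\|_1)$, the terms linear in $\xi^k$ cancel, and
\begin{equation}\label{remest}
\|R_k\|_X\le C\big(\|\xi^k\|_X^2+\|p^k\|_1+\|p^{k+1}\|_1\big)\le C\eta^2.
\end{equation}
Hence the elements $\widetilde\xi^k$ from \eqref{green} lie in $\mathcal X$ when $\eta$ is small.

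Set $\widetilde p^k:=0$ outside $\Lambda_k$. On $\Lambda_k$, define $\widetilde p^k$ by backward recursion from $k=T(x)$:
\begin{equation}\label{backp}
\bar t+\widetilde p^k:=\frac\alpha{\lambda_k}(\bar t+\widetilde p^{k+1})+\Big(1-\frac\alpha{\lambda_k}\Big)\frac{\beta-q(u^{k+1})}{\lambda_k-\alpha}.
\end{equation}
By \eqref{close} and (P3), we have $\lambda_k-\alpha\ge\mu/2$. The last fraction then lies in $[\delta/2,M-\delta/2]$ and has H\"older seminorm at most $C_0$. As \eqref{backp} is a convex combination, it follows that $\widetilde p^k\in\mathcal P$ and that $|\widetilde p^k|\ge(1-\alpha/\lambda_k)\delta/2$ on $\Lambda_k$.

Each $R_l$, and the restriction of $\widetilde p^k$ to each level set of $T$, depends continuously on finitely many coordinates. The series \eqref{green} converges uniformly, and $|\widetilde p^k|\le M$. Thus $\{(\xi^k,p^k)\}\mapsto\{(\widetilde\xi^k,\widetilde p^k)\}$ is continuous. By the Schauder-Tychonoff theorem it has a fixed point.

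{\bf Step~3:} {\em The fixed point is a DCA sequence.} At the fixed point, the left side of \eqref{rem} equals $(\alpha I+K_E)\xi^{k+1}$. The $e$-component of \eqref{rem} reads $\lambda r_{k+1}=\lambda_kr_k+s_k$, which turns \eqref{polar} into \eqref{Weq}. Adding \eqref{Weq} to the component of \eqref{rem} in $W^\perp$ yields
$$
(\alpha I+K)(u^{k+1}-u_c)=\lambda_ku^k-\lambda u_c\quad\text{on }E.
$$
Also $q(u_c)+\mu u_c=\beta$ on $E$, by (P1) and because $Ke=\mu e$ there. Consequently,
$$
q(u^{k+1})+\lambda_ku^k-\alpha u^{k+1}=\beta
$$
on $E$. The same equation holds on $\Lambda_k$, where \eqref{backp} becomes \eqref{back}. Since $0\le u^{k+1}\le M$ on these sets, \eqref{dca} holds there. Elsewhere $u^k=u^{k+1}=\hat u^{k+1}$, and \eqref{dca} follows from (P2) and \eqref{close}.

It remains to prove the convergence in (i). We have $\|p^k\|_1\le M|\Lambda_k|\to0$. By \eqref{green} and \eqref{remest}, the number $\ell:=\limsup_k\|\xi^k\|_X\le\eta$ satisfies $\ell\le C\ell^2$. Hence $\ell=0$ for small $\eta$.
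\end{proof}

\section{A Sharp Threshold for Convergence Rates}\label{sec:rates}

By Theorem~\ref{hidden}(ii), the single convex problem defining $u_*$ determines which case of the next theorem occurs.

\begin{Theorem}\label{rates} Let $\bar u$ be the minimizer of \eqref{P}.

{\bf(i)} Suppose that $\|\bar u\|>\rho$, and that $r_0:=\|\bar u\|-\sqrt{2(f(u^0)-f(\bar u))/\alpha}>\rho$. Then every run of I-ADCA from $u^0$ converges strongly and R-linearly to $\bar u$, with
$$
f(u^{k+1})-f(\bar u)\le\frac{10}{11-\rho/r_0}\,\big(f(u^k)-f(\bar u)\big).
$$

{\bf(ii)} Suppose that $\|\bar u\|<\rho$. For every sequence $\sigma_k\downarrow0$, there are DCA sequences that start arbitrarily close to $\bar u$, converge strongly to $\bar u$, and satisfy $f(u^k)-f(\bar u)\ge\sigma_k$ for all large $k$. Moreover, $f$ does not have the KL property at $\bar u$.
\end{Theorem}
\begin{proof}
In case (i), the function $H(x,\cdot)$ is strongly convex with modulus $\tau>0$. Hence \eqref{identity} and \eqref{pmp} give
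\begin{equation}\label{growth}
f(u)-f(\bar u)\ge\frac\tau2\|u-\bar u\|^2+\frac{\alpha-\tau}2\big(\|u\|-\|\bar u\|\big)^2\ge\frac\alpha2\big(\|u\|-\|\bar u\|\big)^2.
\end{equation}
Since $f(w^k)\le f(u^0)$, we get $\|w^k\|\ge r_0$. Thus $\ell:=\beta/\|w^k\|$ satisfies $\ell/\alpha\le\rho/r_0<1$.

Write $d:=\|u^{k+1}-w^k\|$ and $t:=\|\bar u-w^k\|$. The inclusion $v^k\in\partial_{\e_k}h(w^k)$ means that $\|v^k\|\le\beta$ and $\la v^k,w^k\ra\ge\beta\|w^k\|-\e_k$. It follows that $\|v^k-\ell w^k\|\le\sqrt{2\ell\e_k}\le\alpha d/4$. Using $\beta\|\bar u\|\le\frac\ell2(\|\bar u\|^2+\|w^k\|^2)$, we obtain
$$
h(\bar u)-\la v^k,\bar u\ra\le\frac\ell2t^2+\la\ell w^k-v^k,\bar u\ra\le\frac\ell2t^2+\frac\alpha4td+\e_k.
$$
Let $\hat u$ minimize $g-\la v^k,\cdot\ra$. Then $\|\hat u-u^{k+1}\|\le d/4$ by \eqref{iadca}, so $\|\bar u-\hat u\|^2\ge t^2-\frac52td$. Therefore,
\begin{align*}
f(u^{k+1})&\le g(u^{k+1})-\la v^k,u^{k+1}\ra\le g(\bar u)-\la v^k,\bar u\ra-\frac\alpha2\|\bar u-\hat u\|^2+\e_k\\
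&\le f(\bar u)-\frac{\alpha-\ell}2t^2+\frac{3\alpha}2td+\frac\alpha{16}d^2\le f(\bar u)+\frac{5\alpha^2d^2}{4(\alpha-\ell)}.
\end{align*}
By \eqref{idescent}, the last term is at most $10(1-\rho/r_0)^{-1}\big(f(u^k)-f(u^{k+1})\big)$. Rearranging gives the stated rate, and \eqref{growth} transfers it to the iterates.

In case (ii), put $\mu:=-\tau>0$ and $\bar q:=q(\bar u)$. Comparing the values $0$ and $\pm M$ in \eqref{pmp} gives $\bar q\bar u\ge0$ and
$$
|\bar q|\le\beta-\mu M/2\ \text{ where }\bar u=0,\qquad\pm\bar q\ge\beta-\mu M/2\ \text{ where }\bar u=\pm M.
$$
Thus (P2) holds with $E=\varnothing$ for every $\delta\le\mu M/2$. Let $b:=\max\{0,\beta-\mu M/2\}$. The continuous function $|\bar q|$ vanishes on $\partial\Omega$ and is at least $b$ where $\bar u\ne0$. So it is arbitrarily close to $b$ on sets of positive measure. After replacing $(u,y_d,\phi)$ by their negatives if necessary, we find a set $Z$ of positive measure on which $\bar q$ is close to $b$ and $\bar u$ is a constant $\bar t\in\{0,M\}$. On $Z$, the function $\Theta(\bar u)$ is close to $\min\{M/2,\beta/\mu\}$. Hence $\{\bar u\}$ is a pinned sphere with bistable set $Z$.

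For any small $\Lambda\subset Z$ and any $T$, Lemma~\ref{switch} gives a DCA sequence $u^k=\bar u+p^k\to\bar u$ with $\|u^0-\bar u\|\le M|\Lambda|^{1/2}$. On the set $\{T=k+1\}$ we have $|u^{k+1}-u^k|\ge1/C$. Since $f$ is continuous on $\Uad$, summing \eqref{descent} yields
$$
f(u^k)-f(\bar u)\ge\frac{\alpha}{2C^2}|\Lambda_k|.
$$
Choosing $T$ with $|\Lambda_k|=\min\{|\Lambda|,2C^2\sigma_k/\alpha\}$ for $k\ge1$ proves the first claim.

Now choose $T$ with $|\{T=k\}|$ proportional to $k^{-2}$. Then the steps $d_k:=\|u^{k+1}-u^k\|$ satisfy $\sum d_k=\infty$. Suppose that \eqref{kl} holds. We use the standard argument of \cite{ABS}. The vector $\nabla h(u^{k-1})-\nabla h(u^k)$ belongs to $\partial g(u^k)-\nabla h(u^k)$ and has norm $O(d_{k-1})$. With $\varphi_k:=\varphi(f(u^k)-f(\bar u))$, concavity and \eqref{descent} give $d_k^2\le C'd_{k-1}(\varphi_k-\varphi_{k+1})$ for large $k$. Hence $2d_k\le d_{k-1}+C'(\varphi_k-\varphi_{k+1})$ and $\sum d_k<\infty$, a contradiction.
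\end{proof}

In particular, assumption (A1) of \cite[Theorem~4.4]{KKMTV} fails for every solvable instance of \eqref{P} with $\alpha\|u_*\|<\beta$.

\section{Divergence of DCA on Open Sets of Desired States}\label{sec:div}

We first construct pinned spheres of positive dimension. We then use the last term in \eqref{Weq} to move the iterates along them.

\subsection{Spheres of Critical Points}

The first lemma supplies multiple eigenvalues. Part (i) uses the sign change of an eigenfunction along a loop, an idea going back to \cite{HLH}. Part (ii) follows the transversality method of \cite{CdV}.

\begin{Lemma}\label{mult}
{\bf(i)} For every $\kappa>0$, there is an open set $E\Subset\Omega$ with $|E|<\kappa$, $|\partial E|=0$, and $\mathcal G>0$ on $\overline E\times\overline E$, such that $K_E$ has a multiple eigenvalue $\mu>0$.

{\bf(ii)} If $\Omega=(0,1)^2$ and $A=-\Delta$, the multiplicity can be made arbitrarily large.
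\end{Lemma}
\begin{proof}
Since $\mathcal G$ is continuous and positive on the diagonal, there is a ball $B(x_0,2R)\Subset\Omega$ of measure less than $\kappa$ on whose closure $\mathcal G$ is positive. For $s\in[0,\pi]$, let $x_\pm(s):=x_0\pm R(\cos s,\sin s)$, with a zero third component of the displacement if $n=3$. For small $\e>0$ and $t\in[0,1]$, put
$$
B_\pm(s):=B(x_\pm(s),\e),\qquad E(s,t):=B_+(s)\cup B_-(s)\cup B(x_0,2Rt).
$$
The operators $K_{E(s,t)}$ are nonnegative, have infinite rank, and depend continuously on $(s,t)$ in norm. Suppose that their second eigenvalue is always simple. Then it has a unit eigenfunction $w(s,t)$ that is continuous on the rectangle. Since $E(\pi,t)=E(0,t)$, we have $w(\pi,t)=\pm w(0,t)$ with a sign independent of $t$. The sign is $+$ because $E(s,1)$ does not depend on $s$. Hence
$$
J(s):=\int_{B_+(s)}w(s,0)\,dx-\int_{B_-(s)}w(s,0)\,dx
$$
satisfies $J(\pi)=-J(0)$, and so $J$ has a zero.

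On the other hand, consider the rank-two operator that acts on the normalized indicators of $B_\pm(s)$ by the Gram matrix of $G_{x_+(s)},G_{x_-(s)}$. Its distance from $K_{E(s,0)}/|B_+(s)|$ tends to zero as $\e\to0$, uniformly in $s$. The Gram matrix is positive definite with positive entries. So its eigenvalues are positive and distinct, and its second eigenvector has nonzero entries of opposite signs. Thus $J$ has no zero for small $\e$. This contradiction proves (i).

To verify (ii), let $W_0$ be the eigenspace of $K$ spanned by the functions $\sin(\pi ix_1)\sin(\pi jx_2)$ with $i,j\ge1$ and $i^2+j^2=5^l$. It has dimension at least $l$. Denote its eigenvalue by $\mu_0$ and its orthogonal projection by $P_0$. In the cosine expansion of a product of two basis functions, the term of highest total degree has frequency $(i+i',j+j')$. An unordered pair of points on a quarter circle is determined by its sum. Hence these products are linearly independent. For each symmetric operator $Y$ on $W_0$, we can therefore choose a trigonometric polynomial $\vartheta_Y$, linear in $Y$, such that $P_0S\vartheta_YSP_0=Y$.

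Fix $0<c<\min\{\kappa,1\}/2$. For a small self-adjoint operator $V$, restrict $cK+V-c\mu_0I$ to its spectral subspace near zero. Transport the result to $W_0$ by the canonical unitary between nearby projections \cite[I.4.6 and I.6.8]{Kato}. This gives a symmetric operator $\Psi(V)$ on $W_0$ that is continuous in $V$ and satisfies $\Psi(V)=P_0VP_0+O(\|V\|^2)$. On a sufficiently small ball $\|Y\|\le\e$, we thus have
$$
|\vartheta_Y|\le c/2,\qquad\|\Psi(S\vartheta_YS)-Y\|\le\e/2.
$$
For large $m\in\N$, consider the open sets
$$
E_m(Y):=\big\{x\in(1/m,1-1/m)^2\ \big|\ 0<mx_1-\lfloor mx_1\rfloor<c+\vartheta_Y(x)\big\}.
$$
They have null boundaries and measure less than $\kappa$, and their indicators depend continuously on $Y$ in $L^1$. As $m\to\infty$, the indicators converge weakly$^*$ to $c+\vartheta_Y$, uniformly in $Y$. By compactness of $S$, the operators $V_m(Y):=S\one_{E_m(Y)}S-cK$ converge in norm to $S\vartheta_YS$, again uniformly.

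For large $m$, the continuous map $Y\mapsto Y-\Psi(V_m(Y))$ therefore sends the ball into itself. At a Brouwer fixed point we have $\Psi(V_m(Y))=0$. With $E:=E_m(Y)$, this says that $c\mu_0$ is an eigenvalue of $S\one_ES$ of multiplicity $\dim W_0$. The operator $K_E=(\one_ES)(S\one_E)$ has the same nonzero eigenvalues, with the same multiplicities. Finally, $\mathcal G>0$ on $\Omega\times\Omega$ because the Green function is positive.
\end{proof}

Given $E$, $W$, and $P$ as in Definition~\ref{pinned}, define the continuous map $x\mapsto\omega_x:=P\mathcal G(\cdot,x)\in W$. It satisfies
\begin{equation}\label{omega}
\la\omega_x,w\ra=(Kw)(x)\ \text{ for }w\in W,\qquad PKp=\int_\Omega p(x)\,\omega_x\,dx\ \text{ for }p\in U.
\end{equation}
Equation (P1) is solvable only under $\dim W$ compatibility conditions. In the next lemma we meet them by adjusting the set $\{u=M\}$ rather than the data. This is what makes the set of desired states open.

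\begin{Lemma}\label{sphere}
Let $E$ and $\mu$ be as in Lemma~{\rm\ref{mult}}, with $M^2|\Omega\setminus E|>\rho^2$. Then there is a nonempty open set of desired states $y_d\in U$ for each of which \eqref{P} has a pinned sphere with this $E$ and $\mu$, with $r>0$ and $\bar t=0$, and such that $\int_Z\omega_x\otimes\omega_x\,dx$ is positive definite on $W$.
\end{Lemma}
\begin{proof}
Choose an open set $\Omega'$ with $E\Subset\Omega'\Subset\Omega$ such that $O:=\Omega'\setminus\overline E$ satisfies $M^2|O|>\rho^2$.

{\bf Step~1:} {\em The operator $\Xi:=\int_O\omega_x\otimes\omega_x\,dx$ is positive definite on $W$.} Otherwise, by \eqref{omega}, some nonzero $w\in W$ has $Kw=0$ on $O$. Then $Sw=AKw=0$ on $O$ as well. Let $\chi\in C_c^\infty(\Omega')$ equal $1$ near $\overline E$. Since $\nabla\chi$ is supported in $O$, we get $A(\chi Sw)=w$ and $A(\chi Kw)=\chi Sw$. Hence $Kw=\chi Kw=\mu w$ a.e.\ in $\Omega$. Thus $Sw=\sqrt\mu\,w$, which contradicts (F2).

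{\bf Step~2:} {\em A reference desired state.} Since the kernel of $K_E$ is positive on $\overline E\times\overline E$, its largest eigenvalue $\mu_1$ is simple and has a positive unit eigenfunction $w_1$. In particular, $w_1\perp W$ and $Kw_1>0$ on $\overline E$. Take $\chi_1,\chi_2\in C_c^\infty(\Omega;[0,1])$ such that $\chi_1=1$ on $E$, $Kw_1>0$ on the support of $\chi_1$, and $\chi_2=1$ on $\Omega'$. The function
$$
\Phi:=\chi_1Kw_1/\mu_1+1-\chi_1
$$
is continuous and positive on $\overline\Omega$, and it equals $w_1$ on $E$. Fix $c>0$ with $c\max\Phi<\min\{M,\beta/\mu\}$ and $c<\beta/\lambda$. The function $q_0:=\chi_2(\beta-\mu c\Phi)$ lies in the range of $S$ and satisfies
\begin{equation}\label{margins}
0\le q_0\le\beta-\mu c\min\Phi\ \text{ on }\Omega,\qquad(\beta-q_0)/\mu=c\Phi\ \text{ on }\Omega'.
\end{equation}
For a small $r_0>0$, define the number $\vartheta_0$ by
$$
c^2+M^2\vartheta_0|O|=(\beta/\lambda)^2-r_0^2.
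$$
Since $\beta/\lambda<\rho$, we have $0<\vartheta_0<1$. Put $\zeta_0:=q_0+K(cw_1+M\vartheta_0\one_O)$. This is the value of $\zeta$ for the desired state $S\phi+A\zeta_0\in U$. By (F1), the desired states with $\|\zeta-\zeta_0\|_\infty<\e$ form a nonempty open set. Below, $r_0$ is chosen small first and $\e$ afterwards.

{\bf Step~3:} {\em The sphere.} Take any desired state in this open set, and define
$$
\vartheta(x):=\vartheta_0+M^{-1}\big\la\omega_x,\Xi^{-1}P(\zeta-\zeta_0)\big\ra,\qquad x\in O.
$$
Then $\vartheta=\vartheta_0+O(\e)$ takes values in $(0,1)$. Partition $O$ into finitely many sets of small diameter, and apply (F3) on each with $F=(1,\omega_x,\omega_x\otimes\omega_x)$. We obtain $D\subset O$ with $\int_DF=\int_O\vartheta F$. By uniform continuity of $\mathcal G$, we may also assume that $\|K(\one_D-\vartheta)\|_\infty\le\e$. For $Z:=O\setminus D$, the operator $\int_Z\omega_x\otimes\omega_x=\int_O(1-\vartheta)\,\omega_x\otimes\omega_x$ is positive definite.

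By \eqref{omega} and the choice of $\vartheta$, the function
$$
\sigma:=\zeta-\zeta_0-MK(\one_D-\vartheta_0\one_O)
$$
satisfies $P\sigma=0$ and $\|\sigma\|_\infty=O(\e)$. Hence $(K_E-\mu I)v=\one_E\sigma$ has a solution $v\in L^2(E)\cap W^\perp$ with $\|v\|=O(\e)$. Since $\mu v=Kv-\sigma$ on $E$, we also have $\|v\|_\infty=O(\e)$. Set
$$
u_c:=cw_1+v+M\one_D,\qquad r^2:=(\beta/\lambda)^2-\|u_c\|^2=r_0^2+O(\e)>0.
$$
Then $Pu_c=0$. Every $u=u_c+w$ with $w\in W$ and $\|w\|=r$ has norm $\beta/\lambda$, and
$$
q(u)=q_0+\sigma-K(v+w).
$$
On $E$ this gives $q(u)+\mu u=q_0+\mu cw_1=\beta$, which is (P1). Furthermore, $\|q(u)-q_0\|_\infty=O(r+\e)$. Thus (P3), and (P2) on $\{u=0\}$, follow from \eqref{margins} when $r_0$ and $\e$ are small. On $D$, property (P2) follows from $q_0+\mu M=\beta+\mu(M-c\Phi)$ and $c\max\Phi<M$.
\end{proof}

\subsection{Prescribed Cluster Sets}

A {\em continuum} is a nonempty compact connected set. By \eqref{descent}, the steps of a DCA sequence tend to zero. So if the sequence is relatively compact, its strong cluster points form a continuum. Our main theorem shows that, among subsets of Euclidean spaces, there is no other topological restriction.

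\begin{Theorem}\label{main}
Let $\phi\in U$ and $0<\beta<\alpha M|\Omega|^{1/2}$.

{\bf(i)} There is a nonempty open set of desired states $y_d\in L^2(\Omega)$ for each of which \eqref{P} has a relatively compact DCA sequence whose cluster set is a nondegenerate arc of critical points. Neither the controls nor the associated states converge, even weakly.

{\bf(ii)} Let $\Omega=(0,1)^2$, $A=-\Delta$, and $d\in\N$. There is a nonempty open set of desired states for each of which every continuum in $\R^d$ is homeomorphic to the cluster set of a relatively compact DCA sequence.
\end{Theorem}
\begin{proof}
In case (i), set $d:=1$ and take the continuum $[0,1]$. Since $M^2|\Omega|>\rho^2$, Lemmas~\ref{mult} and \ref{sphere} give, for an open set of desired states, a pinned sphere with $N:=\dim W\ge d+1$. Fix one of these states. As $\int_Z\omega_x\otimes\omega_x\,dx$ is positive definite, there are Lebesgue density points $x_1,\ldots,x_N\in Z$ such that the vectors $\omega_i:=\omega_{x_i}$ form a basis of $W$.

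{\bf Step~1:} {\em A force toward a given direction.} For a unit vector $e'\in W$, put $\Theta_i(e'):=\Theta(u_c+re')(x_i)\in[\delta,M]$. By \eqref{omega},
$$
\Theta_i(e')-\Theta_i(e'')=(r/\mu)\la\omega_i,e'-e''\ra.
$$
Let $\Sigma$ be the set of unit vectors $\bar e=-\sum_i\gamma_i(\bar e)\omega_i$ with all $\gamma_i(\bar e)>0$. It is a nonempty open subset of the unit sphere of $W$. For $\bar e\in\Sigma$ we have
\begin{equation}\label{force}
-\sum_{i=1}^N\frac{\gamma_i(\bar e)}{\Theta_i(\bar e)}\Theta_i(e')\,\omega_i=\bar e-Q_{\bar e}(e'-\bar e),\qquad Q_{\bar e}:=\frac r\mu\sum_{i=1}^N\frac{\gamma_i(\bar e)}{\Theta_i(\bar e)}\,\omega_i\otimes\omega_i.
\end{equation}
The operators $Q_{\bar e}$ are positive semidefinite and uniformly bounded. Let $c_0>0$ be a small constant that depends only on this bound.

{\bf Step~2:} {\em The switching times.} Since $\Sigma$ has dimension at least $d$, it contains a homeomorphic copy $\mathcal K$ of the given continuum with diameter at most $c_0/2$. Fix $e\in\mathcal K$, a small $\eta>0$ for Lemma~\ref{switch}, and a large integer $J$. Concatenating finer and finer chains through the connected set $\mathcal K$, we obtain a sequence $\{\bar e_j\}_{j\ge J}\subset\mathcal K$ with $\bar e_J=e$, with $\|\bar e_{j+1}-\bar e_j\|\to0$, and with cluster set $\mathcal K$.

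Because the $x_i$ are density points, we can choose numbers $0<m_j\le j^{-2}$ with $m_{j+1}\le m_j/j$, and pairwise disjoint sets
$$
\Lambda^{j,i}\subset Z\cap B(x_i,1/j),\qquad|\Lambda^{j,i}|=m_j\gamma_i(\bar e_j)/\Theta_i(\bar e_j),
$$
whose union $\Lambda$ has measure at most $\eta^2$. Let $T_{J-1}:=0$, and take integers $T_j\ge T_{j-1}+j/m_j+j$. Apply Lemma~\ref{switch} with $T:=T_j$ on each $\Lambda^{j,i}$. We call the range $T_{j-1}\le k<T_j$ {\em stage $j$}. From the beginning of this stage on, $|\Lambda_k|\le Cm_j$, so \eqref{Weq} gives
\begin{equation}\label{slow}
\|e_{k+1}-e_k\|\le Cm_j\quad\text{for all }k\ge T_{j-1}.
\end{equation}

{\bf Step~3:} {\em Motion during one stage.} Let $T_{j-1}\le k<T_j-j$. On $\Lambda^{j,i}$ we have $p^{k+1}=u^{k+1}$, since $\bar t=0$. Iterating \eqref{back} writes this function as a convex combination of the terminal value $0$ and the functions $(\beta-q(u^{l+1}))/(\lambda_l-\alpha)$ for $k<l<T_j$. The weights decay geometrically in $l-k$, and the weight of the terminal value is exponentially small in $j$. Lemma~\ref{switch}(i), estimate \eqref{slow}, and the H\"older continuity of $q$ therefore give
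$$
|p^{k+1}-\Theta_i(e_k)|\le\e_j\quad\text{on }\Lambda^{j,i}.
$$
Here $\e_j\to0$, and $\sup_j\e_j$ is as small as we wish when $\eta$ is small and $J$ is large. We may assume that $\e_j\ge j^{-\nu}$. The sets $\Lambda^{l,i}$ with $l>j$ have total measure $O(m_j/j)$. Thus \eqref{omega} and \eqref{force} yield
$$
-PKp^{k+1}=m_j\big[\bar e_j-Q_{\bar e_j}(e_k-\bar e_j)+O(\e_j)\big].
$$

Put $\theta_k:=m_j/(\lambda_kr_k)$ and $\Delta_k:=\|e_k-\bar e_j\|$. By \eqref{Weq}, we have $e_{k+1}=a/\|a\|$, where
$$
a:=\frac{e_k+\theta_k\big[\bar e_j-Q_{\bar e_j}(e_k-\bar e_j)+O(\e_j)\big]}{1+\theta_k}=\bar e_j+\frac{(I-\theta_kQ_{\bar e_j})(e_k-\bar e_j)+O(\theta_k\e_j)}{1+\theta_k}.
$$
The first expression shows that $\|a\|\ge1-C\theta_k(\Delta_k+\e_j)$. The second shows that $\|a-\bar e_j\|\le\Delta_k/(1+\theta_k)+C\theta_k\e_j$, because $Q_{\bar e_j}\ge0$ and $\theta_k$ is small. Since $\bar e_j$ is a unit vector,
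$$
\|a\|\,\Delta_{k+1}^2=\|a-\bar e_j\|^2-(\|a\|-1)^2\le\|a-\bar e_j\|^2.
$$
For $c_0$ and $\sup_j\e_j$ small enough, we conclude that
\begin{equation}\label{contract}
\Delta_{k+1}\le(1-\theta_k/2)\Delta_k+C\theta_k\e_j\quad\text{whenever }\Delta_k\le c_0.
\end{equation}

{\bf Step~4:} {\em The cluster set.} Suppose that stage $j$ begins with $\Delta_{T_{j-1}}\le c_0$. Then \eqref{contract} keeps $\Delta_k\le c_0$ and applies for at least $j/m_j$ steps. By \eqref{slow}, the last $j$ steps of the stage move $e_k$ by at most $C/j$. Hence
$$
\max_{T_{j-1}\le k\le T_j}\|e_k-\bar e_j\|\le\|e_{T_{j-1}}-\bar e_j\|+C\e_j,\qquad\|e_{T_j}-\bar e_j\|\le\exp(-j/C)+C\e_j.
$$
The last bound is at most $c_0/2$. Since $\mathcal K$ has diameter at most $c_0/2$, stage $j+1$ also begins within distance $c_0$ of its direction $\bar e_{j+1}$. As $e_0=\bar e_J$, both estimates hold for all $j$ by induction. Together with $\|\bar e_{j+1}-\bar e_j\|\to0$, they show that the maximum on the left tends to zero. So the cluster set of $\{e_k\}$ is exactly $\mathcal K$.

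By Lemma~\ref{switch}, $u^k-(u_c+re_k)\to0$ in $U$. Thus $\{u^k\}$ is relatively compact, and its cluster set is $u_c+r\mathcal K\subset\mathcal C$. In case (i) this set contains more than one point, which rules out weak convergence. The same holds for the states, since $S$ is injective.
\end{proof}

\begin{Remark}\rm
Suppose that discrete DCA sequences $\{u^k_m\}_k$ on finer and finer meshes have limits $\bar u_m$, and that $u_m^k\to u^k$ as $m\to\infty$ for each $k$, where $\{u^k\}$ is the sequence of Theorem~\ref{main}(i). Fix a tolerance smaller than half the diameter of the arc. Then the number of steps after which $u^k_m$ stays within this tolerance of $\bar u_m$ tends to infinity with $m$. Otherwise a tail of $\{u^k\}$ would have smaller diameter than its cluster set. Thus convergence on each mesh does not give convergence uniformly in the mesh.
\end{Remark}

\section{Concluding Remarks and Future Research}\label{sec:conc}

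The $L^{1-2}$ control problem has no spurious local minimizers, and its solution, when there is one, solves a convex $L^1$ problem. DCA behaves accordingly near a solution with $\|\bar u\|>\beta/\alpha$. Below this threshold, the kinks and bounds of the control cost allow arbitrarily slow convergence and essentially arbitrary cluster sets. These results are consistent with the conditional theorems of \cite{KKMTV}. They show that relative compactness of the iterates cannot replace the Polyak-\L ojasiewicz hypothesis, and that no genericity assumption on the desired state guarantees convergence from all starting points.

Our slow and divergent sequences start from specially constructed controls. We make no claim about typical starting points, or about the initialization $u^0=v^0=0$ used in \cite{KKMTV}. The rate at the threshold $\|\bar u\|=\beta/\alpha$ is also left open. Finally, Theorem~\ref{main}(ii) would extend to all domains and operators if Lemma~\ref{mult}(ii) did.

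\end{document}
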